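\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\inD}{\operatorname{int}(\Delta_n)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{objective}{Objective}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Proof That Initial Social Power Is Forgotten
under Dynamic Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The DeGroot-Friedkin model tracks the social power of individuals who
discuss one issue after another. Ye, Liu, Anderson, Yu and Ba\c{s}ar
proved that if the network switches arbitrarily among finitely many
strongly connected topologies, none of them a star, then non-autocratic
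initial conditions are forgotten exponentially fast. Their proof rests on
nonlinear contraction analysis. This paper derives the theorem from two
short inequalities between ratios, with no derivatives, compactness
argument or fixed-point theorem. Under the same assumptions, the proof
also gives an explicit convergence rate, which depends only on the largest
eigenvector centrality that occurs. Convergence for constant and periodic
topologies follows as a corollary.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{O}{pinion} dynamics asks how the views held in a group
change as its members listen to one another. In DeGroot's model
\cite{degroot}, everyone repeatedly takes a weighted average of the
current opinions. When a consensus results, it is a weighted average of
the initial opinions, and an individual's weight in it measures that
individual's \emph{social power}. The DeGroot-Friedkin model of Jia,
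MirTabatabaei, Friedkin and Bullo \cite{jia} adds feedback: the power
exercised on one issue becomes the individual's self-weight on the next.

For a constant, strongly connected network that is not a star, it was
shown in \cite{jia}, by a Lyapunov function and LaSalle's principle, that
every non-autocratic trajectory tends to one equilibrium. Ye, Liu,
Anderson, Yu and Ba\c{s}ar \cite{ye} showed that the convergence is
exponential. Their main result \cite[Theorem~4]{ye} lets the network
switch arbitrarily among finitely many such topologies, and asserts
exponential convergence to a common trajectory. The proof imports an
invariant region from \cite{jia}, transforms the Jacobian by a
state-dependent matrix, and bounds the $1$-norm of the result uniformly
below one. A $1$-norm version of the contraction theorem of Lohmiller and
Slotine \cite{ls} then passes from infinitesimal to finite displacements.

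Anderson and Ye \cite{ay} later simplified part of the analysis using
Lefschetz theory, but their argument gives only local convergence and
requires constant topology. Chen, Duan, Friedkin and Bullo \cite{chen}
obtained convergence rates for constant topology, and convergence to a
ball around an equilibrium for switching networks. Other work interprets
the constant model as mirror descent \cite{halder}, or extends it to fixed
signed networks \cite{luan}. We know of no proof of the switching theorem
other than that of \cite{ye}.

\subsection{Contributions of This Paper}

We prove the switching theorem by comparing two trajectories entry by
entry. Up to a common factor and a reciprocal, each ratio at the next
issue is a weighted average of the \emph{other} ratios at the current
issue. Any two of these averages have $n-2$ terms in common, so the ratios
draw together. The weights involve only one of the two trajectories, and
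we are free to choose it. It is therefore enough to control the trajectory
that starts from equal powers. The only outside result used is the
Perron-Frobenius theorem, which is needed to define the model.

The proof also yields an explicit rate for every family of topologies
allowed by the theorem. The rate is the same for all non-autocratic
initial conditions. In \cite{ye}, an explicit rate is given only when all
eigenvector centralities are below $1/3$.

The ingredients have precedents. The quotient of the largest and smallest
ratio is the exponential of Hilbert's projective metric \cite{birkhoff},
which Franklin and Lorenz \cite{fl} applied to the closely related matrix
scaling iteration. To our recollection, this quotient, taken relative to
the equilibrium, is the Lyapunov function of \cite{jia}, and the same
ratios are used in \cite{chen}. That overlapping averages reduce spread is
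the classical argument for scrambling matrices \cite{hajnal}. The
invariance statement in Lemma~\ref{lem:ref} is due to \cite[Lemma~3]{ye},
and is reproved here in one line. Our contribution is to take the ratios
relative to a moving reference trajectory, and to bound the overlap along
it.

\subsection{Structure of the Rest of the Paper}

Section~\ref{sec:background} sets up the model. The two inequalities are
proved in Section~\ref{sec:contract}, and Section~\ref{sec:dyn} deduces
the theorem and its periodic and constant cases.
Section~\ref{sec:conclusion} concludes.

\section{Background and Problem Statement}\label{sec:background}

We write $\Delta_n$ for the set of probability vectors in $\mathbb{R}^n$,
$\inD$ for those with positive entries, $\mathbf{e}_i$ for the $i$th unit
vector, and $\vect 1_n$ for the vector of ones. For a vector $\vect x$ and
an index set $K$, put $x_K=\sum_{k\in K}x_k$.

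\subsection{Graph Theory}

A network of $n$ individuals is specified by a \emph{relative interaction
matrix} $\mat C=(c_{ij})$. Its graph has an edge from $j$ to $i$ when
$c_{ij}>0$, and is a \emph{star} if some node is an endpoint of every
edge. As in \cite{ye}, the following is assumed throughout.

\begin{assumption}\label{assm:C}
We have $n\geq3$, and every relative interaction matrix is row-stochastic
and irreducible, with zero diagonal.
\end{assumption}

By the Perron-Frobenius theorem, the solutions of
$\vect v^\top\mat C=\vect v^\top$ are the multiples of a single vector
$\vect\gamma\in\inD$. Its entries are the \emph{eigenvector centralities}.
The next fact is from \cite{jia}.

\begin{fact}\label{fact:half}
If the graph is not a star, then $\gamma_i<1/2$ for all $i$.
\end{fact}
\begin{proof}
We have $\gamma_i=\sum_{j\neq i}\gamma_jc_{ji}\leq1-\gamma_i$. Equality
forces $c_{ji}=1$ for all $j\neq i$, and then $i$ is an endpoint of every
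edge.
\end{proof}

\subsection{The DeGroot-Friedkin Model}

Given self-weights $\vect x\in[0,1)^n$, opinions on an issue are averaged
repeatedly by $\mat W=\mat X+(\mat I-\mat X)\mat C$, where
$\mat X=\operatorname{diag}(\vect x)$. The self-weights for the next issue
form the vector $\vect\zeta\in\Delta_n$ with
$\vect\zeta^\top\mat W=\vect\zeta^\top$. Since
$\mat I-\mat W=(\mat I-\mat X)(\mat I-\mat C)$, this equation says that
$(\mat I-\mat X)\vect\zeta$ is a multiple of $\vect\gamma$. Hence
$\vect\zeta=\vect F_{\vect\gamma}(\vect x)$, where
\begin{equation}\label{eq:F}
F_{\vect\gamma,i}(\vect x)
=\frac{\gamma_i/(1-x_i)}{\sum_{k=1}^n\gamma_k/(1-x_k)}.
\end{equation}
This map, found in \cite{jia}, sends $[0,1)^n$ into $\inD$. At the
\emph{autocratic} states, the model sets
$\vect F_{\vect\gamma}(\mathbf e_i)=\mathbf e_i$.

\subsection{The Dynamic Topology Problem}

Let issue $s=0,1,2,\ldots$ have relative interaction matrix $\mat C(s)$,
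with centrality vector $\vect\gamma(s)$. A \emph{trajectory} is a solution
of
\begin{equation}\label{eq:system}
\vect x(s+1)=\vect F_{\vect\gamma(s)}(\vect x(s)).
\end{equation}
In \cite{ye}, the matrices $\mat C(s)$ are drawn in any order from a
finite set containing no star. By Fact~\ref{fact:half}, this implies
\begin{equation}\label{eq:g}
g:=\sup_{s,i}\gamma_i(s)<\tfrac12 ,
\end{equation}
and we use nothing else about the switching.

\begin{objective}
To show, assuming \eqref{eq:g}, that all trajectories starting in
$[0,1)^n$ approach one and the same trajectory exponentially fast.
\end{objective}

In \cite{ye} it is also assumed that $\vect x(0)\neq\vect0$, so that
opinions on the first issue reach a consensus. The analysis of
\eqref{eq:system} does not need this.

\section{Contraction Analysis for a Single Issue}\label{sec:contract}

In this section, $\vect\gamma\in\inD$ is any vector with entries at most
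$g<1/2$, and $\vect F=\vect F_{\vect\gamma}$. Define
\begin{equation}\label{eq:rho}
\beta=\frac{g}{1-g}<1,\qquad
\rho=\frac{\beta}{\beta+(1-\beta)^2}<1 .
\end{equation}

\subsection{Bounds on Social Power}

The first lemma prevents one individual, or two together, from acquiring
nearly all the power.

\begin{lemma}\label{lem:ref}
If $\vect z\in[0,\beta]^n$, then $\vect y=\vect F(\vect z)$ lies in
$[0,\beta]^n$ and satisfies
\begin{equation}\label{eq:overlap}
\frac{y_i}{1-y_j}\leq\rho\qquad\text{for all } i\neq j .
\end{equation}
\end{lemma}
\begin{proof}
Since $1-\beta\leq1-z_k\leq1$ for all $k$, \eqref{eq:F} gives
\begin{equation}\label{eq:odds}
\frac{y_i}{y_K}\leq\frac{1}{1-\beta}\cdot\frac{\gamma_i}{\gamma_K}
\end{equation}
for every nonempty $K$. If $K$ omits only $i$, then
$\gamma_i/\gamma_K\leq\beta$. Thus $y_i/(1-y_i)\leq\beta/(1-\beta)$, that
is, $y_i\leq\beta$. If $K$ omits only $i$ and $j$, then
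$\gamma_i/\gamma_K\leq g/(1-2g)=\beta/(1-\beta)$. Thus
$y_i/y_K\leq\beta/(1-\beta)^2$, which is \eqref{eq:overlap} because
$1-y_j=y_i+y_K$.
\end{proof}

\subsection{Contraction of Ratios}

For $\vect x,\vect y\in\inD$, let $m$ and $M$ be the smallest and largest
of the ratios $u_k=x_k/y_k$, and put
\begin{equation*}
D(\vect x,\vect y)=\frac{M}{m}-1 .
\end{equation*}
Both vectors sum to one, so $m\leq1\leq M$. Hence, for every $i$,
\begin{equation}\label{eq:rel}
|x_i/y_i-1|\leq M-m\leq D(\vect x,\vect y).
\end{equation}

\begin{lemma}\label{lem:contract}
If $\vect x,\vect y\in\inD$ and $\vect y$ satisfies \eqref{eq:overlap},
then
\begin{equation*}
D(\vect F(\vect x),\vect F(\vect y))\leq\rho\,D(\vect x,\vect y).
\end{equation*}
\end{lemma}
\begin{proof}
Put $v_i=(1-x_i)/(1-y_i)$. By \eqref{eq:F}, the ratios
$F_i(\vect x)/F_i(\vect y)$ are proportional to $1/v_i$. The left side is
therefore $\max_{i\neq j}(v_i-v_j)/v_j$.

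Fix $i\neq j$, let $K$ consist of the other $n-2$ indices, and put
$w=x_K/y_K\in[m,M]$. Then
\begin{align*}
v_i&=\frac{x_j+x_K}{y_j+y_K}=p\,u_j+(1-p)w,& p&=\frac{y_j}{1-y_i},\\
v_j&=\frac{x_i+x_K}{y_i+y_K}=q\,u_i+(1-q)w,& q&=\frac{y_i}{1-y_j},
\end{align*}
and $0<p,q\leq\rho$ by \eqref{eq:overlap}. Hence $v_j\geq m$ and
\begin{align*}
v_i-v_j&=p(u_j-w)+q(w-u_i)\\
&\leq\rho(M-w)+\rho(w-m)=\rho(M-m).
\end{align*}
So $(v_i-v_j)/v_j\leq\rho(M-m)/m=\rho\,D(\vect x,\vect y)$.
\end{proof}

\section{Dynamic Relative Interaction Topology}\label{sec:dyn}

\subsection{Convergence for Arbitrary Switching}

We can now prove \cite[Theorem~4]{ye}, with explicit constants.

\begin{theorem}\label{thm:main}
Let the matrices $\mat C(s)$ satisfy Assumption~\ref{assm:C}. Suppose that
they come from a finite set containing no star or, more generally, that
\eqref{eq:g} holds. Let $\vect x^*(s)\in\inD$ be the trajectory with
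$\vect x^*(0)=\vect1_n/n$, which is determined by the centrality vectors
alone. Then every trajectory with $\vect x(0)\in[0,1)^n$ satisfies
\begin{equation}\label{eq:main}
|x_i(s)-x_i^*(s)|\leq\frac{\mu}{1-\mu}\,\rho^{\,s-1}\,x_i^*(s)
\end{equation}
for all $i$ and $s\geq1$, where $\mu=\max_kx_k(0)$ and $\rho<1$ is given
by \eqref{eq:rho}. In particular,
$\|\vect x(s)-\vect x^*(s)\|_1\leq\rho^{s-1}\mu/(1-\mu)$. A trajectory
that starts at $\mathbf e_i$ stays there.
\end{theorem}
\begin{proof}
We have $1/n\leq g\leq\beta$. By Lemma~\ref{lem:ref} and induction,
$\vect x^*(s)$ lies in $[0,\beta]^n$ and satisfies \eqref{eq:overlap} for
all $s\geq1$. Since $\vect x^*(1)=\vect\gamma(0)$, the ratios
$x_i(1)/x_i^*(1)$ are proportional to the numbers $1/(1-x_i(0))$, which
lie in $[1,1/(1-\mu)]$. Thus
$D(\vect x(1),\vect x^*(1))\leq\mu/(1-\mu)$. Applying
Lemma~\ref{lem:contract} at each later issue gives
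\begin{equation*}
D(\vect x(s),\vect x^*(s))\leq\frac{\mu}{1-\mu}\,\rho^{\,s-1},
\end{equation*}
and \eqref{eq:main} follows from \eqref{eq:rel}. Summing over $i$ gives
the $1$-norm bound. The last assertion holds because
$\vect F_{\vect\gamma}(\mathbf e_i)=\mathbf e_i$.
\end{proof}

\begin{remark}[The limiting trajectory]
As in \cite{ye}, the limiting trajectory is unique in the sense that all
trajectories starting in $[0,1)^n$ merge with it. The statement in
\cite{ye} also describes $\vect x^*(s+1)$ as determined solely by
$\vect\gamma(s)$. We read this as saying that the step from $\vect x^*(s)$
to $\vect x^*(s+1)$ involves only $\vect\gamma(s)$, and that $\vect x(0)$
plays no role. Both are part of Theorem~\ref{thm:main}.

The stronger reading, that earlier topologies have no effect, is false.
Let $\vect\gamma(s)$ repeat the pattern $\vect a,\vect a,\vect b,\vect b$
with $\vect a\neq\vect b$, and suppose that an interior trajectory obeys
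$\vect x(s+1)=\phi(\vect\gamma(s))$ for all large $s$. Then
$\vect F_{\vect a}(\phi(\vect a))=\phi(\vect a)
=\vect F_{\vect a}(\phi(\vect b))$. The map $\vect F_{\vect a}$ is
injective on $\inD$, since its value determines $\vect1_n-\vect x$ up to a
factor, and the entries of that vector sum to $n-1$. So $\phi(\vect a)$
and $\phi(\vect b)$ are one point $\vect z$, fixed by both maps. But
$\vect F_{\vect a}(\vect z)=\vect F_{\vect b}(\vect z)$ forces
$\vect a=\vect b$.
\end{remark}

\begin{remark}[Rate and upper bound]
For $g<1/3$, \cite[Lemma~6]{ye} gives a factor of essentially $2\beta$ per
issue after an unspecified transient. The bound \eqref{eq:main} holds for
every $g<1/2$ from $s=1$ onwards, and $\rho\leq4\beta/3$. We do not claim
that $\rho$ is optimal.

The bound $x_i^*(s)\leq\beta_i:=\bar\gamma_i/(1-\bar\gamma_i)$ of
\cite[Corollary~4]{ye}, where $\bar\gamma_i=\sup_s\gamma_i(s)$, also
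follows for $s\geq1$. Indeed $x_i^*(1)=\gamma_i(0)\leq\beta_i$. If
$z_i\leq\beta_i$, then \eqref{eq:odds} holds with $\beta_i$ in place of
$\beta$, and gives $y_i\leq\beta_i$.
\end{remark}

\begin{remark}[Matrix scaling]
On $\inD$ we have $\vect1_n-\vect x=\mat A\vect x$ with
$\mat A=\vect1_n\vect1_n^\top-\mat I$, so \eqref{eq:F} is a normalised
half-step of the scaling iteration of \cite{fl} for $\mat A$. Birkhoff's
contraction theorem \cite{birkhoff} does not directly give a factor below
one here, because $\mat A$ has zeros on its diagonal. Condition
\eqref{eq:overlap} supplies that factor, and it is required of only one of
the two points compared.
\end{remark}

\subsection{Periodically Varying and Constant Topology}

The periodic orbits and equilibria of \cite{ye} are obtained there from
Brouwer's theorem. They also follow directly from \eqref{eq:main}.

\begin{corollary}\label{cor:periodic}
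Under the assumptions of Theorem~\ref{thm:main}, suppose that
$\vect\gamma(s+P)=\vect\gamma(s)$ for some $P\geq1$ and all $s$. Then
there is exactly one $P$-periodic trajectory $\bar{\vect x}(s)$ in
$[0,1)^n$. It lies in $\inD$, and every trajectory starting in $[0,1)^n$
satisfies $\|\vect x(s)-\bar{\vect x}(s)\|_1=O(\rho^s)$. For $P=1$, and in
particular for constant topology, $\bar{\vect x}$ is an equilibrium.
\end{corollary}
\begin{proof}
The sequence $s\mapsto\vect x^*(s+P)$ is a trajectory, so
Theorem~\ref{thm:main} gives
$\|\vect x^*(s+P)-\vect x^*(s)\|_1=O(\rho^s)$. These differences are
summable, so $\bar{\vect x}(s)=\lim_{k\to\infty}\vect x^*(s+kP)$ exists.
It is $P$-periodic and lies in $[0,\beta]^n$, where \eqref{eq:F} is
continuous. It is therefore a trajectory, and by periodicity all its
values lie in $\inD$. Applying Theorem~\ref{thm:main} to both $\vect x$
and $\bar{\vect x}$ gives the rate. Finally, two $P$-periodic sequences
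whose difference tends to zero are equal.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For strongly connected networks whose centralities stay uniformly below
$1/2$, the DeGroot-Friedkin model forgets non-autocratic initial
conditions for two reasons. Along the trajectory that starts from equal
powers, no pair of individuals comes close to holding all the power.
Relative to that trajectory, every other non-autocratic one evolves by
overlapping averages. Two questions are not addressed here: the best
possible rate in terms of $g$, and the behaviour under switching when
stars or reducible matrices are allowed.

\end{document}
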